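# Only the Step-Size Ratio Needs a Rate in the Alternating Proximity Mapping Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang's alternating proximity mapping method is a Chambolle–Pock iteration that extrapolates both variables. It has four parameter sequences: step sizes $\tau_k,\sigma_k$ and extrapolation parameters $\alpha_k,\beta_k$. We ask where these sequences may settle and how fast they must do so.

For limits with $\alpha+\beta>1/2$, the sharp step-size condition is $\tau\sigma\|K\|^2<4/((1+2\alpha)(1+2\beta))$. No rate is needed for $\alpha_k$, $\beta_k$ or $\tau_k\sigma_k$, which may even keep oscillating with small amplitude. The iterates converge weakly whenever the ratio $\tau_k/\sigma_k$ is the sum of a square-summable sequence and a sequence of bounded variation. Neither summability exponent can be increased. Convergence of the ratio alone is insufficient even on $\mathbf R^2\times\mathbf R$, where polynomially convergent step sizes can drive the iterates to infinity.

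## 1 Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces and $K:\mathcal H_1\to\mathcal H_2$ is linear and bounded. The functions $g:\mathcal H_1\to\mathbf R\cup\{+\infty\}$ and $h:\mathcal H_2\to\mathbf R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and they include any constraints. We study the saddle-point problem for
$$f(x,y)=\langle Kx,y\rangle+g(x)-h(y).$$
A saddle-point $(x^*,y^*)$ is assumed to exist, so that $-K^*y^*\in\partial g(x^*)$ and $Kx^*\in\partial h(y^*)$. We put $f^*=f(x^*,y^*)$.

We write $z=(x,y)$, $\|z\|^2=\|x\|^2+\|y\|^2$ and $\Delta z^k=z^k-z^{k-1}$. The symbol $\mathcal S$ denotes the class of real sequences $(\gamma_k+\varepsilon_k)$ with
$$\sum_k|\Delta\gamma_k|<\infty\quad\text{and}\quad\sum_k\varepsilon_k^2<\infty .$$
Every sequence in $\mathcal S$ converges.

The method of Ouyang [11], recalled in (3.1), extrapolates $x$ with weight $\alpha_k$ and $y$ with weight $\beta_k$. Its convergence theorems assume, in the indexing of [11], that
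$$\|K\|\beta_k^2=\frac1{\tau_k}-\frac1{\tau_{k+1}},\qquad \|K\|(1-\alpha_{k-1})^2=\frac1{\sigma_k}-\frac1{\sigma_{k+1}},\tag{1.1}$$
and that both step sizes have limits below $1/(2\|K\|)$. For $K\neq0$, the step sizes must therefore be monotone, and $(\alpha_k,\beta_k)$ must tend to $(1,0)$ at a square-summable rate. This raises our question.

> Which of the four sequences have to settle, how fast, and at which limits?

### 1.1 Related work

For constant parameters with $(\alpha,\beta)=(1,0)$, the method is that of Chambolle and Pock [4]. Banert, Upadhyaya and Giselsson [1] obtained the sharp condition $\tau\sigma\|K\|^2<4/(1+2\alpha)$ for $\beta=0$ and $\alpha>1/2$. Upadhyaya [13] gave a sufficient condition for $\beta=0$ and $0<\alpha\le1/2$. Constant $\beta>0$ is treated in [12] when $g$ and $h$ are strongly convex.

The adaptive methods of [3, 5] impose summability conditions which, for bounded step sizes, imply bounded variation. The linesearch of Malitsky and Pock [9] lets $\tau_k\sigma_k$ vary more freely, with a fixed ratio and with the extrapolation parameter determined by consecutive step sizes.

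Our proofs use three known ideas.

- The test sequences in Section 3 are Zames–Falb multipliers [14], brought to the analysis of optimization methods in [8]. Our geometric continuation of the iterates is a form of the usual factorization of such multipliers.
- Han and He [6] showed that the proximal point method tolerates square-summable relative errors.
- The divergence mechanism in Section 5 is parametric resonance [7, §27].

### 1.2 Comparison with related work

- Theorem 4.1 and Proposition 5.1 give the exact step-size range for all $\alpha,\beta\ge0$ with $\alpha+\beta>1/2$. The bound of [1] is the case $\beta=0$. For example, reflecting both variables $(\alpha=\beta=1)$ works for every problem exactly when $\tau\sigma\|K\|^2<4/9$.
- Theorem 4.1 places no summability condition on $\alpha_k$, $\beta_k$ or $\tau_k\sigma_k$, and no relation between them. The ratio may have infinite variation, unlike in [3, 5, 11].
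- In the setting of [11], the identities (1.1) are thus unnecessary, the limiting bound $1/4$ on $\tau\sigma\|K\|^2$ becomes $4/3$, and the iterates converge weakly in every Hilbert space.
- Theorem 5.1 shows that both exponents in the definition of $\mathcal S$ are optimal. Theorem 5.2 shows that convergence of the parameters is insufficient in finite dimension as well.

### 1.3 Outline

Section 2 collects preliminary facts. Section 3 states the method and proves three estimates. Section 4 contains the convergence theorem and Section 5 the divergence results. Section 6 concludes.

## 2 Preliminaries

Set $F(x,y)=(\partial g(x)+K^*y)\times(\partial h(y)-Kx)$. The zeros of $F$ are the saddle-points of $f$.

**Fact 2.1** ([2, Theorem 20.25, Corollary 25.5, Proposition 20.38]). *The operator $F$ is maximally monotone. Hence, if $z^k\rightharpoonup z$ and $F(z^k)$ contains a vector tending strongly to $0$, then $0\in F(z)$.*

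**Fact 2.2** (Opial [10]; see [2, Lemma 2.47]). *Let $Z$ be a nonempty set. If $\|z^k-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $(z^k)$ lie in $Z$, then $(z^k)$ converges weakly to a point of $Z$.*

**Lemma 2.1.** *Let $(s_k)\in\mathcal S$.*

*(i) If $s_k\to0$, there are numbers $\delta_m\to0$ such that, for every sequence $(y^k)$ in a Hilbert space and all $n\ge m$,*
$$\Big|\sum_{k=m}^ns_k\langle\Delta y^k,y^k\rangle\Big|\le\delta_m\Big(\sum_{k=m}^n\|\Delta y^k\|^2+\max_{m-1\le k\le n}\|y^k\|^2\Big).$$

*(ii) If $(y^k)$ is bounded and $\sum\|\Delta y^k\|^2<\infty$, then $\sum s_k\Delta y^k$ has bounded partial sums.*

*Proof.* Write $s_k=\gamma_k+\varepsilon_k$ as in the definition of $\mathcal S$.

(i): Here $\gamma_k\to0$, so $V_m=\sum_{k>m}|\Delta\gamma_k|$ bounds $|\gamma_k|$ for $k\ge m$. For the $\gamma$-part, sum by parts using
$$2\langle\Delta y^k,y^k\rangle=\|\Delta y^k\|^2+\|y^k\|^2-\|y^{k-1}\|^2.\tag{2.1}$$
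For the $\varepsilon$-part, use the Cauchy–Schwarz inequality. This gives the claim with $\delta_m=2V_m+(\sum_{k\ge m}\varepsilon_k^2)^{1/2}$.

(ii): Again sum the $\gamma$-part by parts and apply Cauchy–Schwarz to the $\varepsilon$-part. ∎

## 3 Alternating proximity mapping method

### 3.1 Algorithm

Let $\tau_k,\sigma_k>0$ and $\alpha_k,\beta_k\ge0$. Choose $(x^0,y^0)$ and put $x^{-1}=x^0$. For $k\ge1$,
$$\begin{aligned}y^k&=\operatorname{Prox}_{\sigma_kh}\big(y^{k-1}+\sigma_kK(x^{k-1}+\alpha_k\Delta x^{k-1})\big),\\ x^k&=\operatorname{Prox}_{\tau_kg}\big(x^{k-1}-\tau_kK^*(y^k+\beta_k\Delta y^k)\big).\end{aligned}\tag{3.1}$$
This is the scheme of [11, Lemma 4.1], with each parameter indexed by the iterate that it produces. Equivalently,
$$\begin{aligned}u^k&:=-\Delta x^k/\tau_k-K^*(y^k+\beta_k\Delta y^k)\in\partial g(x^k),\\ v^k&:=-\Delta y^k/\sigma_k+K(x^{k-1}+\alpha_k\Delta x^{k-1})\in\partial h(y^k).\end{aligned}\tag{3.2}$$
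A hat denotes an average, as in $\hat x_k=\frac1k\sum_{i=1}^kx^i$.

We use two normalizations.

**Scaling.** Given reference step sizes $\tau,\sigma$, substitute $x=\sqrt\tau\,x'$ and $y=\sqrt\sigma\,y'$. This replaces $(K,\tau_k,\sigma_k)$ by $(\sqrt{\tau\sigma}K,\tau_k/\tau,\sigma_k/\sigma)$. We may therefore assume $\tau=\sigma=1$.

**Centering.** The points $(x^k-x^*,y^k-y^*)$ obey (3.1) for the functions
$$g(x^*+\cdot)-g(x^*)+\langle K\cdot,y^*\rangle\quad\text{and}\quad h(y^*+\cdot)-h(y^*)-\langle Kx^*,\cdot\rangle .$$
The corresponding saddle function is the translate of $f-f^*$. We may therefore assume that a given saddle-point is the origin and that
$$\min g=g(0)=0=h(0)=\min h.\tag{3.3}$$

Both normalizations are in force for the rest of this section. In particular,
$$0\le g(x^k)\le\langle u^k,x^k\rangle,\qquad0\le h(y^k)\le\langle v^k,y^k\rangle .\tag{3.4}$$

### 3.2 Auxiliary results

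Fix $\alpha,\beta\ge0$ with $\alpha+\beta>1/2$, and set
$$A=1+2\alpha,\quad B=1+2\beta,\quad S=A+B,\quad P=AB,\quad\lambda=1-\frac2S,\quad\mu=1+\lambda .$$
Then $S>3$ and $\lambda>1/3$. For $E\in\{A,B\}$, define an operator on sequences by
$$(M_Ex)^k=x^k+a_E\Delta x^k-b_E\Delta x^{k+1},\qquad b_E=\frac{\mu E}4,\quad a_E=b_E+\frac{\lambda E-1}2 .$$
Since $4a_E=(1+3\lambda)E-2$, we have
$$a_E>0,\qquad b_E>0,\qquad a_E-b_E>-\tfrac12 .\tag{3.5}$$
In Sections 3 and 4, $c$ and $C$ denote positive constants that depend only on $\alpha$, $\beta$ and the normalized $\|K\|$. They may change from line to line.

The first estimate is the source of the step-size bound.

**Lemma 3.1.** *Suppose that $P\|K\|^2<4$. Let $(x^k,y^k)_{k\in\mathbf Z}$ be any square-summable sequence, and put*
$$U^k=-\Delta x^k-K^*(y^k+\beta\Delta y^k),\qquad V^k=-\Delta y^k+K(x^{k-1}+\alpha\Delta x^{k-1}).$$
*Then*
$$\sum_{k\in\mathbf Z}\big(\langle U^k,(M_Ax)^k\rangle+\langle V^k,(M_By)^k\rangle\big)\le-c\sum_{k\in\mathbf Z}\|\Delta z^k\|^2.\tag{3.6}$$

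*Proof.* Complexify the spaces, with inner products linear in the first argument. For $\varphi\in[0,\pi]$, let $X=\sum x^ke^{-2ik\varphi}$ and $Y=\sum y^ke^{-2ik\varphi}$. Write
$$\zeta=e^{i\varphi}=\mathsf c+i\mathsf s,\qquad T=\mathsf s^2,\qquad w=\lambda+\mu T .$$
The delay by one step has symbol $\bar\zeta^2$, and $\Delta$ has symbol $2i\mathsf s\bar\zeta$. The symbols of $\mathrm{Id}+\alpha\Delta$ and $\mathrm{Id}+\beta\Delta$ are $\bar\zeta(\mathsf c+iA\mathsf s)$ and $\bar\zeta(\mathsf c+iB\mathsf s)$. The symbol of $M_E$ is
$$1+2i(a_E-b_E)\mathsf s\bar\zeta+4b_ET=\bar\zeta n_E,\qquad n_E=\mathsf c(1+\mu ET)+iE\mathsf sw .$$
By Parseval's identity, the negative of the left side of (3.6) is the mean over $\varphi$ of
$$2Tw\big(A\|X\|^2+B\|Y\|^2\big)+\operatorname{Re}\big(\zeta\Gamma\langle Y,KX\rangle\big),\tag{3.7}$$
where
$$\Gamma=\bar\zeta(\mathsf c+iB\mathsf s)\bar n_A-\zeta(\mathsf c-iA\mathsf s)n_B .$$

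The first product in $\Gamma$ equals
$$\begin{aligned}&\mathsf c\big[(1+(B-1)T)(1+\mu AT)+(B-1)ATw\big]\\&\qquad+i\mathsf s\big[(B-1)(1-T)(1+\mu AT)-Aw(1+(B-1)T)\big].\end{aligned}$$
The second product is its conjugate with $A$ and $B$ exchanged. Put $J=2P-S$. Using $\mu-\lambda=1$ and $\lambda S=S-2$, we obtain
$$\Gamma=2\mu(B-A)\,\mathsf c\,T^2-2i\,\mathsf s\,T(\mu S-P+\mu JT).\tag{3.8}$$
Consequently, for $T>0$,
$$\begin{aligned}P^2w^2-\frac{|\Gamma|^2}{4T^2}&=P^2(\lambda+\mu T)^2-\mu^2(S^2-4P)(1-T)T^2-T(\mu S-P+\mu JT)^2\\&=(1-T)\big(P^2\lambda^2+c_1T+c_2T^2\big),\end{aligned}$$
where
$$c_1=2\lambda\mu PJ-\mu^2(P-S)^2,\qquad c_2=4\mu^2P(P-S+1).$$
To check the factorization, note that both cubics vanish at $T=1$, and compare the coefficients of $1$, $T$ and $T^3$ using $\mu S-P=\mu(S-P)+\lambda P$.

Now $P-S+1=(A-1)(B-1)\ge0$, so $c_2\ge0$. Moreover, $\mu<4\lambda$ and
$$PJ-2(P-S)^2=S(3P-2S)\ge S(S-3)>0,$$
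so $c_1\ge0$. Hence $|\Gamma|\le2TPw$.

Because $A\|X\|^2+B\|Y\|^2\ge2\sqrt P\|X\|\|Y\|$, the expression (3.7) is at least
$$2T\lambda\Big(1-\tfrac12\sqrt P\,\|K\|\Big)\big(\|X\|^2+\|Y\|^2\big).$$
The symbol of $\Delta$ has squared modulus $4T$, so Parseval's identity gives (3.6). ∎

By (3.5) and the intermediate value theorem, there is $\rho_E\in(0,1)$ with
$$1+a_E(1-1/\rho_E)+b_E(1-\rho_E)=0.$$
Given the iterates of (3.1) and an index $n$, define
$$\tilde z^k=(\tilde x^k,\tilde y^k)=\begin{cases}0,&k<0,\\ z^k,&0\le k\le n,\\(\rho_A^{k-n}x^n,\ \rho_B^{k-n}y^n),&k>n.\end{cases}\tag{3.9}$$
This sequence is square-summable, and
$$(\forall k>n)\quad(M_A\tilde x)^k=0,\quad(M_B\tilde y)^k=0;\qquad c\|z^n\|\le\|\Delta\tilde z^{n+1}\|\le\|z^n\|.\tag{3.10}$$

**Lemma 3.2.** *For $2\le m<n$,*
$$\sum_{k=m}^n\langle u^k,(M_A\tilde x)^k\rangle\ge c\sum_{k=m}^n\big(\langle u^k,x^k\rangle+|\langle u^k,\Delta x^k\rangle|\big)-Cg(x^{m-1}).$$
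*The same inequality holds with $(v,y,h,B)$ in place of $(u,x,g,A)$.*

*Proof.* Put $g_k=g(x^k)$. The subgradient inequality gives
$$\pi_k:=\langle u^k,\Delta x^k\rangle-\Delta g_k\ge0,\qquad-\langle u^k,\Delta x^{k+1}\rangle\ge g_k-g_{k+1}.$$
Also, $-\langle u^n,\Delta\tilde x^{n+1}\rangle=(1-\rho_A)\langle u^n,x^n\rangle\ge0$. After telescoping, the left side of the claim is at least
$$\sum_{k=m}^n\big(\langle u^k,x^k\rangle+a_A\pi_k\big)+(a_A-b_A)g_n-a_Ag_{m-1}.$$
By (3.4) and (3.5), $(a_A-b_A)g_n\ge-\frac12\langle u^n,x^n\rangle$. The claim follows from $|\langle u^k,\Delta x^k\rangle|\le\pi_k+g_k+g_{k-1}$ and (3.4). The proof for $y$ is identical. ∎

Lemmas 3.1 and 3.2 will control the sum of the nonnegative quantities
$$D_k=\|\Delta z^k\|^2+\langle u^k,x^k\rangle+\langle v^k,y^k\rangle+|\langle u^k,\Delta x^k\rangle|+|\langle v^k,\Delta y^k\rangle| .$$
A change of parameters creates error terms that appear to have size $\|\Delta z^k\|\|z^k\|$. The next lemma shows that those caused by $\alpha_k$, $\beta_k$ and $\tau_k\sigma_k$ are in fact bounded by a multiple of $D_k+D_{k-1}$. Set
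$$r_k=\tau_k/\sigma_k,\qquad e_k=\langle\Delta x^k,x^k\rangle+r_k\langle\Delta y^k,y^k\rangle .$$

**Lemma 3.3.** *Let $k\ge2$. Suppose that at the indices $k-1$ and $k$, the four parameters are within $1/2$ of their reference values. Then*
$$|\langle Kx^k,\Delta y^k\rangle|+|\langle K\Delta x^{k-1},y^k\rangle|+|e_k|\le C(D_k+D_{k-1}).$$

*Proof.* By (3.2),
$$\begin{aligned}p^k&:=u^k+K^*y^k=-\Delta x^k/\tau_k-\beta_kK^*\Delta y^k,\\ q^k&:=v^k-Kx^k=-\Delta y^k/\sigma_k-K\Delta x^k+\alpha_kK\Delta x^{k-1}.\end{aligned}\tag{3.11}$$
Pairing the first line with $\Delta x^k$ gives $|\langle K\Delta x^k,y^k\rangle|\le CD_k$. The same bound at index $k-1$, together with $y^k=y^{k-1}+\Delta y^k$, controls $\langle K\Delta x^{k-1},y^k\rangle$. Pairing the second line with $\Delta y^k$ controls $\langle Kx^k,\Delta y^k\rangle$. Finally, (3.2) gives
$$\frac{e_k}{\tau_k}=-\langle u^k,x^k\rangle-\langle v^k,y^k\rangle-\beta_k\langle Kx^k,\Delta y^k\rangle-\langle K\Delta x^k,y^k\rangle+\alpha_k\langle K\Delta x^{k-1},y^k\rangle ,$$
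and every term on the right has been bounded. ∎

## 4 Convergence results

**Theorem 4.1.** *Let $\alpha,\beta\ge0$ and $\tau,\sigma>0$ satisfy*
$$\alpha+\beta>\frac12\quad\text{and}\quad\tau\sigma\|K\|^2<\frac4{(1+2\alpha)(1+2\beta)}.\tag{4.1}$$
*There is $\eta>0$, depending only on $\alpha$, $\beta$ and $\tau\sigma\|K\|^2$, with the following property. Suppose that*
$$\limsup_{k\to\infty}\max\Big\{|\alpha_k-\alpha|,\ |\beta_k-\beta|,\ \Big|\frac{\tau_k}\tau-1\Big|,\ \Big|\frac{\sigma_k}\sigma-1\Big|\Big\}<\eta,\tag{4.2}$$
*and that $(\tau_k/\sigma_k)$ belongs to $\mathcal S$ and has limit $\tau/\sigma$. Then the iterates of (3.1) have the following properties.*

*(i) The sequence $(z^k)$ is bounded, and $\sum\|\Delta z^k\|^2<\infty$.*

*(ii) The sequence $(z^k)$ converges weakly to a saddle-point of $f$.*

*(iii) We have $\sum_{k\ge1}|f(x^k,y^k)-f^*|^2<\infty$ and $f(\hat x_k,\hat y_k)-f^*=o(k^{-1/2})$. If all four parameter sequences belong to $\mathcal S$, then $f(\hat x_k,\hat y_k)-f^*=O(1/k)$.*

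*Proof.* Apply both normalizations, centering at an arbitrary saddle-point.

(i): Let $\eta\le1/2$, to be fixed in Step 3. Take $m\ge2$ such that the maximum in (4.2) is at most $\eta$ for $k\ge m-1$, and let $n>m$. We write $C_m$ for constants that may depend on $m$ and on the orbit, but not on $n$. Put
$$W_n=\|z^n\|^2+\sum_{k=m}^nD_k .$$

*Step 1.* Apply Lemma 3.1 to (3.9). The terms with $k>n$ on the left of (3.6) vanish by (3.10), and those with $k<m$ do not depend on $n$. Hence
$$\sum_{k=m}^n\big(\langle U^k,(M_A\tilde x)^k\rangle+\langle V^k,(M_B\tilde y)^k\rangle\big)+c\Big(\|z^n\|^2+\sum_{k=m}^n\|\Delta z^k\|^2\Big)\le C_m .$$
Lemma 3.2 now yields
$$cW_n\le C_m+\Big|\sum_{k=m}^n\big(\langle U^k-u^k,(M_A\tilde x)^k\rangle+\langle V^k-v^k,(M_B\tilde y)^k\rangle\big)\Big| .\tag{4.3}$$

*Step 2.* For $m\le k\le n$,
$$\begin{aligned}U^k-u^k&=(\tau_k^{-1}-1)\Delta x^k+(\beta_k-\beta)K^*\Delta y^k,\\ V^k-v^k&=(\sigma_k^{-1}-1)\Delta y^k-(\alpha_k-\alpha)K\Delta x^{k-1}.\end{aligned}$$
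Replacing $(M_A\tilde x)^k$ and $(M_B\tilde y)^k$ by $x^k$ and $y^k$ therefore changes the $k$th summand in (4.3) by at most
$$C\eta\big(\|\Delta z^{k-1}\|^2+\|\Delta z^k\|^2+\|\Delta\tilde z^{k+1}\|^2\big).$$
After this replacement, the summand equals
$$(\tau_k^{-1}-1)e_k+(\beta_k-\beta)\langle Kx^k,\Delta y^k\rangle-(\alpha_k-\alpha)\langle K\Delta x^{k-1},y^k\rangle+(r_k-1)\langle\Delta y^k,y^k\rangle .$$
By Lemma 3.3, the first three terms are at most $C\eta(D_k+D_{k-1})$ in absolute value. Thus
$$cW_n\le C_m+C\eta W_n+\Big|\sum_{k=m}^n(r_k-1)\langle\Delta y^k,y^k\rangle\Big| .\tag{4.4}$$

*Step 3.* Fix $\eta$ so that $C\eta\le c/2$ in (4.4). Apply Lemma 2.1(i) to $s_k=r_k-1$. For $W_n^*=\max_{m<j\le n}W_j$, we obtain
$$W_n^*\le C_m+C\delta_mW_n^*.$$
Choose $m$ so large that $C\delta_m\le1/2$. Then $(W_n)$ is bounded. This proves (i), and also that $\sum D_k<\infty$.

(ii): Lemma 3.3 gives $\sum|e_k|<\infty$. By (i) and Lemma 2.1(i), the series $\sum(r_k-1)\langle\Delta y^k,y^k\rangle$ satisfies the Cauchy criterion. Hence $\sum\langle\Delta z^k,z^k\rangle$ converges, and $\|z^k\|$ converges by (2.1). Since $\eta$ does not depend on the centering, the distance from $z^k$ to each saddle-point converges.

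By (3.11) and (i), the vectors $(p^k,q^k)\in F(z^k)$ form a square-summable sequence. Facts 2.1 and 2.2 give weak convergence.

(iii): After centering, $f^*=0$ and
$$f(x^k,y^k)=\langle p^k,x^k\rangle-\langle u^k,x^k\rangle+g(x^k)-h(y^k).$$
The first term is square-summable, and the others are summable by (3.4).

For the averages, Jensen's inequality shows that $g(\hat x_k)$ and $h(\hat y_k)$ are $O(1/k)$. The subgradient inequality gives $\langle u^i,\hat x_k\rangle\le\langle u^i,x^i\rangle+g(\hat x_k)$. Averaging over $i$, we get $\langle\hat u_k,\hat x_k\rangle\le O(1/k)$, and likewise $\langle\hat v_k,\hat y_k\rangle\le O(1/k)$. The two identities
$$\langle K\hat x_k,\hat y_k\rangle=\langle\hat p_k-\hat u_k,\hat x_k\rangle=\langle\hat v_k-\hat q_k,\hat y_k\rangle$$
then bound the coupling term from below and from above. Therefore
$$|f(\hat x_k,\hat y_k)|=O\big(1/k+\|\hat p_k\|+\|\hat q_k\|\big).$$
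The averages of a square-summable sequence are $o(k^{-1/2})$, which gives the first rate.

If all four parameter sequences lie in $\mathcal S$, so do $(1/\tau_k)$ and $(1/\sigma_k)$, because the step sizes have positive limits. Lemma 2.1(ii) and (3.11) then give $\|\hat p_k\|+\|\hat q_k\|=O(1/k)$. ∎

**Remark 4.1.** Suppose that $0<\alpha+\beta\le1/2$.

(i) The conclusions still hold when $\tau\sigma\|K\|^2$ is sufficiently small. Take $\mu=2$ instead of $1+\lambda$, so that (3.5) holds. This changes $n_E$ by $O(T)$, so $\Gamma=O(T)$ by (3.8). Since $w\ge\lambda>0$, Lemma 3.1 holds for small $\|K\|$, and the rest of the proof is unchanged.

(ii) The formula in (4.1) does not extend to all of this range, at least if $x^{-1}$ is left free, as our proof allows. Identify $\mathbf R^2$ with $\mathbf C$. Take constant parameters $\alpha=\beta$ and $\tau=\sigma=1$, and let
$$K=\sqrt3\,\mathrm{Id},\quad x^k=e^{2\pi ik/3},\quad y^k=-\Delta x^k/\sqrt3,$$
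$$g=\max_j\langle-3\alpha x^j,\cdot\rangle,\qquad h=\max_j\langle-3\alpha y^j,\cdot\rangle .$$
Then (3.2) holds with $u^k=-3\alpha x^{k-1}$ and $v^k=-3\alpha y^{k-1}$. This orbit has period three, although $3<4/(1+2\alpha)^2$ for $\alpha\le0.07$.

## 5 Divergence results

In this section, $\alpha,\beta\ge0$ and $\tau,\sigma>0$ are arbitrary.

### 5.1 The step-size bound

**Proposition 5.1.** *Let $f(x,y)=\kappa xy$ on $\mathbf R^2$, where $\tau\sigma\kappa^2\ge4/((1+2\alpha)(1+2\beta))$. With the constant parameters $(\alpha,\beta,\tau,\sigma)$, the scheme (3.1) fails to converge from some starting point.*

*Proof.* The state $(x^k,y^k,\Delta x^k)$ evolves by a linear map. Substituting $z^k=\xi^kz$ shows that every nonzero root of
$$\chi(\xi)=\xi(\xi-1)^2+\tau\sigma\kappa^2\big((1+\alpha)\xi-\alpha\big)\big((1+\beta)\xi-\beta\big)$$
is an eigenvalue. Since $\chi(-1)\ge0$, there is a real root $\xi\le-1$. Thus some nonzero linear functional of the state is multiplied by $\xi$ at every step.

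This functional is not a multiple of the third coordinate, because the state $(0,1,0)$ is mapped to a state with third coordinate $-\tau\kappa\ne0$. It is therefore nonzero at some initial state $(x^0,y^0,0)$, and the orbit of that state does not converge. ∎

### 5.2 The summability exponents

From now on we perturb only one step size:
$$\alpha_k=\alpha,\quad\beta_k=\beta,\quad\sigma_k=\sigma,\quad\tau_k=\tau(1+\varepsilon_k),\qquad|\varepsilon_k|\le\tfrac12 .\tag{5.1}$$
In the proofs we scale to $\tau=\sigma=1$.

An orbit that rotates by a small angle $\omega$ per step loses a fraction $O(\omega^2)$ of its amplitude per step. A synchronized perturbation of size $O(\omega)$ can outweigh this loss.

**Lemma 5.1.** *Let $L>0$ and $\Lambda=4(L+2)$. The following holds for all sufficiently small $\omega>0$. Put $N=\lceil\omega^{-2}\rceil$, and let $n\le N$. Suppose that the points $\xi_k+i\upsilon_k=R_ke^{i\theta_k}$ satisfy $R_0>0$ and, for $1\le k\le n$,*
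$$|\Delta\upsilon_k-\omega\xi_{k-1}|+|\Delta\xi_k+(1+\varepsilon_k)\omega\upsilon_{k-1}|\le L\omega^2R_{k-1},\tag{5.2}$$
*where*
$$\varepsilon_k=-\Lambda\omega\sin2\theta_{k-1}.\tag{5.3}$$
*Then $e^{-\Lambda}\le R_k/R_0\le e^\Lambda$ and $|\Delta\varepsilon_{k+1}|\le4\Lambda\omega^2$ for $1\le k\le n$. If $n=N$, then $R_N\ge2R_0$.*

*Proof.* Put $Z_k=\xi_k+i\upsilon_k$ and $\theta=\theta_{k-1}$. By (5.2), the quotient $Z_k/Z_{k-1}$ is within $L\omega^2$ of
$$1+i\omega+\Lambda\omega^2\sin2\theta\,\sin\theta\,e^{-i\theta}.$$
Taking logarithms, we obtain for small $\omega$
$$\Big|\Delta\log R_k-\frac\Lambda2\omega^2\sin^22\theta_{k-1}\Big|\le(L+1)\omega^2,\qquad\Delta\theta_k=\omega+O(\omega^2).$$
In particular, $|\Delta\log R_k|\le\frac34\Lambda\omega^2$ and $|\Delta\theta_k|\le2\omega$. These give the first two assertions.

If $n=N$, comparison with an integral yields
$$\omega\sum_{k=1}^N\sin^22\theta_{k-1}=\int_{\theta_0}^{\theta_N}\sin^22\theta\,d\theta+O(N\omega^2)=\frac{N\omega}2+O(1).$$
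Hence $\log(R_N/R_0)\ge\Lambda/4-(L+1)-O(\omega)=1-O(\omega)\ge\log2$. ∎

**Theorem 5.1.** *Let $\Psi:\mathbf R_+\to\mathbf R_+$ be nondecreasing, with $\Psi(t)/t\to0$ as $t\downarrow0$. There are a diagonal operator $K$ on $\ell^2$ of arbitrarily small norm, a starting point, and a sequence $\varepsilon_k\to0$ such that*
$$\sum_k\Psi(\varepsilon_k^2)+\sum_k\Psi(|\Delta\varepsilon_k|)<\infty,$$
*while the iterates for $f(x,y)=\langle Kx,y\rangle$ with the parameters (5.1) are unbounded.*

*Proof.* *Step 1.* A coordinate with diagonal entry $\omega$ evolves by
$$\Delta y^k=\omega(x^{k-1}+\alpha\Delta x^{k-1}),\qquad\Delta x^k=-(1+\varepsilon_k)\omega(y^k+\beta\Delta y^k).$$
Let $R_k=\|(x^k,y^k)\|$, let $\omega$ be small in terms of $\alpha$ and $\beta$, and let the $\varepsilon_k\in[-\frac12,\frac12]$ be arbitrary.

Suppose that $|\Delta x^{k-1}|\le2\omega R_{k-1}$, as is true for $k=1$. Then
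$$|\Delta y^k-\omega x^{k-1}|\le2\alpha\omega^2R_{k-1},\qquad|\Delta y^k|\le2\omega R_{k-1},$$
$$|\Delta x^k+(1+\varepsilon_k)\omega y^{k-1}|\le3(1+\beta)\omega^2R_{k-1}.$$
It follows that $R_k\ge(1-4\omega)R_{k-1}$ and $|\Delta x^k|\le2\omega R_k$. By induction, (5.2) holds for all $k$ with $L=2\alpha+3(1+\beta)$.

*Step 2.* Start coordinate $j\ge1$ at $(2^{-j},0)$, and put $n_0=0$. Suppose that $\varepsilon_k$ has been chosen for $k\le n_{j-1}$. Choose the $j$th diagonal entry $\omega_j\le2^{-j}$ smaller than the earlier entries and small enough for Step 1 and Lemma 5.1. Require also that $\Lambda\omega_j\le\frac12$, that $(1-4\omega_j)^{n_{j-1}}\ge\frac12$, and that
$$(2j+1)\lceil\omega_j^{-2}\rceil\big(\Psi(\Lambda^2\omega_j^2)+\Psi(4\Lambda\omega_j^2)\big)+\Psi(2\Lambda\omega_j)\le2^{-j}.\tag{5.4}$$
The last condition can be met because $\Psi(t)=o(t)$.

At time $n_{j-1}$, coordinate $j$ has amplitude at least $2^{-j-1}$. Put $n_j=n_{j-1}+(2j+1)\lceil\omega_j^{-2}\rceil$. For $n_{j-1}<k\le n_j$, define $\varepsilon_k$ by (5.3), using $\omega_j$ and the angle of coordinate $j$. Applying Lemma 5.1 exactly $2j+1$ times gives $\|z^{n_j}\|\ge2^j$.

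The left side of (5.4) bounds the contribution of this stage to the two series, including the jump of $\varepsilon_k$ at its end. Both series therefore converge. Finally, $\|K\|=\omega_1$ can be taken arbitrarily small. ∎

With $\Psi(t)=t/\log(e+1/t)$, the example has $(\varepsilon_k)\in\ell^p$ for every $p>2$ and $(\Delta\varepsilon_k)\in\ell^q$ for every $q>1$. Under (4.1), Theorem 4.1 gives convergence if either $p=2$ or $q=1$. It also gives convergence if the same factors $1+\varepsilon_k$ are applied to both step sizes.

### 5.3 An example in dimension three

The operator in Theorem 5.1 has singular values tending to zero. In finite dimension, we replace them by a narrow valley of $g$ that turns slowly toward $\ker K$.

**Theorem 5.2.** *There is a real-analytic, strictly convex function $g:\mathbf R^2\to\mathbf R$ with the following properties. The function $f(x,y)=g(x)+x_2y$ on $\mathbf R^2\times\mathbf R$ has a unique saddle-point. For some starting point, some $c>0$ and some $\varepsilon_k=O(k^{-1/7})$, the iterates with the parameters (5.1) satisfy $\|z^k\|\ge\exp(ck^{5/7})$ for all large $k$.*

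*Proof.* After scaling, $Kx=\kappa x_2$ with $\kappa=\sqrt{\tau\sigma}$.

*Step 1: the function.* For $s\ge1$, put $\nu=s^{-1/5}$ and define the symmetric matrix $Q(s)$ by
$$\langle Q(s)x,x\rangle=\nu^2x_1^2+\nu^{-2}(x_2-\nu x_1)^2 .$$
Its determinant is $1$ and its trace is at most $3\nu^{-2}$, so $Q(s)\succeq\frac13s^{-2/5}\mathrm{Id}$. Also, $\|Q'(s)\|+\|Q''(s)\|=O(s^{-3/5})$. Set
$$s(x)=s_0+\log(1+\|x\|^2),\qquad g(x)=\tfrac12\langle Q(s(x))x,x\rangle .$$
Both $\|x\|\|\nabla s(x)\|$ and $\|x\|^2\|\nabla^2s(x)\|$ are bounded. Hence, with absolute implied constants,
$$\nabla g(x)=Q(s(x))x+O\big(s(x)^{-3/5}\|x\|\big),\qquad\nabla^2g(x)=Q(s(x))+O\big(s(x)^{-3/5}\big).$$
Fix $s_0$ so large that the Hessian is positive definite everywhere. The origin is then the only saddle-point of $f$.

*Step 2: freezing the matrix.* For $R>1$, write $s_R=s_0+\log(1+R^2)$ and $\nu(R)=s_R^{-1/5}$. For every fixed $M$, we claim that
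$$\sup_{\|x\|\le MR}\|\nabla g(x)-Q(s_R)x\|=o\big(\nu(R)^2R\big)\qquad(R\to\infty).\tag{5.5}$$
If $\|x\|\le\sqrt R$, both terms on the left are $O(\nu(R)^{-2}\sqrt R)$. Otherwise, $s(x)\ge s_R/2$ and $|s(x)-s_R|\le2|\log(\|x\|/R)|$. The difference is then
$$O\Big(\nu(R)^3\|x\|\big(1+|\log(\|x\|/R)|\big)\Big)=O\big(\nu(R)^3R\big).$$
This proves (5.5).

*Step 3: one step of the iteration.* Put $R_k=\|(x_1^k,y^k)\|$ and $C_0=9+8\kappa$. Fix any $\Lambda>0$, let $R$ be sufficiently large, and write $\nu=\nu(R)$ and $\omega=\kappa\nu$. Consider the conditions
$$|x_2^k-\nu x_1^k|\le2C_0\nu^2R_k,\qquad|\Delta x_2^k|\le6C_0\nu^2R_k.\tag{5.6}$$
Assume that they hold at index $k-1$, that $R':=R_{k-1}\in[e^{-\Lambda}R,e^\Lambda R]$, and that $|\varepsilon_k|\le\frac12$.

The $y$-update gives
$$|\Delta y^k-\omega x_1^{k-1}|\le\kappa(2+6\alpha)C_0\nu^2R'.\tag{5.7}$$
Hence $|\Delta y^k|\le2\omega R'$, and $\bar y:=y^{k-1}+(1+\beta)\Delta y^k$ satisfies $|\bar y|\le2R'$. We also have $\|x^{k-1}\|\le2R'$. Since the proximity mapping is nonexpansive and fixes $0$, it follows that $\|x^k\|\le(2+3\kappa)R'$.

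Put $t=\nu^{-2}(x_2^k-\nu x_1^k)$. By (5.5) with $M=(2+3\kappa)e^\Lambda$, the $x$-update reads
$$\frac{\Delta x_1^k}{\tau_k}+\nu^2x_1^k-\nu t+d_1=0,\qquad\frac{\Delta x_2^k}{\tau_k}+t+\kappa\bar y+d_2=0,\tag{5.8}$$
where $\|(d_1,d_2)\|\le\nu^2R'$. The second equation gives $|t|\le C_0R'$. The first then gives $|\Delta x_1^k|\le2C_0\nu R'$. Therefore
$$|x_2^k-\nu x_1^k|\le C_0\nu^2R',\qquad|\Delta x_2^k|\le5C_0\nu^2R',\qquad R_k=(1+O(\nu))R'.\tag{5.9}$$
In particular, (5.6) holds at index $k$.

Eliminating $t$ from (5.8), we find
$$\Delta x_1^k+\tau_k\omega y^{k-1}=-\nu\Delta x_2^k-\tau_k\big(\nu^2x_1^k+(1+\beta)\omega\Delta y^k+d_1+\nu d_2\big).$$
Together with (5.7), this proves (5.2) for $(\xi_k,\upsilon_k)=(x_1^k,y^k)$. The constant $L$ depends only on $\alpha$, $\beta$ and $\kappa$, and not on $\Lambda$. We may thus take $\Lambda=4(L+2)$.

*Step 4: the orbit.* Start from $x^0=0$ and a large $y^0$, so that (5.6) holds. We proceed in blocks. At the start of a block, let $R$ be the current value of $R_k$ and put $\omega=\kappa\nu(R)$. Then use (5.3) for $\lceil\omega^{-2}\rceil$ steps.

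By induction within the block, Step 3 supplies (5.2), and Lemma 5.1 keeps $R_k$ in $[e^{-\Lambda}R,e^\Lambda R]$. At the end of the block, $R_k\in[2R,e^\Lambda R]$. The next value of $\nu$ therefore differs from the current one by $O(\nu^6)$. By (5.9), the conditions (5.6) hold for this new value, so the construction continues.

In block $j\ge1$ we have $\log R\asymp j$. Hence $\omega\asymp j^{-1/5}$, and the block has length of order $j^{2/5}$. Its indices satisfy $k\asymp j^{7/5}$. Consequently $|\varepsilon_k|\le\Lambda\omega=O(k^{-1/7})$ and $\log R_k\asymp k^{5/7}$. ∎

## 6 Conclusion

For $\alpha+\beta>1/2$, the exact step-size range of the alternating proximity mapping method is $\tau\sigma\|K\|^2<4/((1+2\alpha)(1+2\beta))$. Within this range, convexity absorbs all sufficiently small fluctuations of $\alpha_k$, $\beta_k$ and $\tau_k\sigma_k$. Fluctuations of $\tau_k/\sigma_k$ can resonate with the iterates. Membership in $\mathcal S$ prevents this, and both exponents in that condition are optimal.

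Two quantities are not determined here. The first is the sharp step-size bound for $\alpha+\beta\le1/2$. The second is the critical decay exponent of the ratio in a fixed finite dimension: an error $O(k^{-p})$ is always harmless for $p>1/2$, and can cause divergence for $p=1/7$.
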